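# Efficient estimation of GLMs with an interval-censored covariate and no covariate model, via a debiased Turnbull estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a covariate is only known to lie between two visits, existing estimators of a generalized linear model rely on a model for that covariate given the others, such as independence or proportional hazards. We determine when such a model can be avoided. No value of the covariate is observed exactly, and the visits follow an unknown law with a minimum gap, independently of the subject's data. At a nonzero slope, the efficient information is nonsingular if the reciprocal of the visit density is integrable on some interval, and it is zero otherwise. In the second case the root-$n$ rate is unattainable even with a parametric outcome distribution and independent covariates. In the first case a single estimator attains the efficiency bound, with consistent standard errors. It needs no smoothness of the covariate law or of the visit law. The main tool is a debiased Turnbull estimator with a finite-sample root-$n$ bound for linear functionals.

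## 1 Introduction

Many exposures are dated only by the visits that surround them. In the AIDS Clinical Trials Group Study 359, failure of a first therapy was detected at periodic viral load measurements, and the delay until a second therapy then served as a covariate (Gómez et al., 2003). Bracketed survey answers give data of the same type. In such studies every subject is censored, so there are no complete cases to fall back on.

The available estimators model the censored covariate $Z$. Gómez et al. (2003) give it a finite support. Sizelove et al. (2024) assume a Cox model for $Z$ given the other covariates $X$. Toloba et al. (2026), the starting point of this article, propose the GELc estimator for generalized linear models (GLMs). They leave the marginal law of $Z$ free but require $Z$ to be independent of $X$, which, as they note, generally excludes confounders. Their limit theorem assumes a uniform rate for the estimated distribution of $Z$, and their sufficient conditions for its consistency involve exact observations.

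Covariate models can be avoided in neighbouring problems where exact values do occur. Examples are right-censored covariates (Lee et al., 2024) and missing covariates (Ray Choudhury et al., 2026). For interval data with no restriction on the censoring, the coefficients are in general only partially identified (Manski and Tamer, 2002; Fankhauser and Peled, 2026).

The closest theory concerns smooth functionals of an interval-censored variable. The reciprocal of the visit density appears in the information bound for a mean under current status censoring (van der Vaart, 1991). Geskus and Groeneboom (1997, 1999) prove efficiency of the estimator of Turnbull (1976) for two visits, under smoothness conditions. With auxiliary covariates, van der Laan and Hubbard (1997) and van der Laan and Robins (1998) obtain locally efficient estimators from a model for the visits. Lewbel and Schennach (2007) replace an unknown reciprocal density by spacings.

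In this article we leave both the law of $(X,Z)$ and the visit law unspecified, and we observe only the interval that contains $Z$. We give a necessary and sufficient condition for regular root-$n$ estimation, and we construct one estimator that is efficient whenever the condition holds. We also show that uniformly consistent estimation becomes impossible if the visits may depend arbitrarily on $X$.

Section 2 sets out the model. Sections 3 and 4 construct the regression estimator and the debiased Turnbull estimator. Section 5 states the main theorems, Section 6 applies them to several designs, and Section 7 discusses limitations. All proofs are in Appendix A.

## 2 Notation and model specification

Let $V=(Y,X)$ be fully observed and let $Z\in(0,1]$ have distribution function $W$. We observe $n$ independent copies of $O=(V,I)$, where $I=(L,R]$ contains $Z$. For a function $F$ on $[0,1]$, write $F(I)=F(R)-F(L)$. The model is
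$$E[Y\mid X,Z]=\mu_\theta(X,Z)=\mu(\alpha+\beta'X+\gamma Z),\qquad \theta=(\alpha,\beta',\gamma)'.\tag{1}$$
Put $\varepsilon=Y-\mu_{\theta_0}(X,Z)$, and let $\dot\mu$ be the gradient of $\mu_\theta$ at the true value $\theta_0$.

**Assumption 1.** The point $\theta_0$ is interior to a compact convex set $\Theta$. The inverse link $\mu$ is infinitely differentiable with nonvanishing derivative. The vector $X$ is bounded and has nonsingular covariance. The variance $\mathrm{Var}(Y\mid X,Z)$ is bounded away from zero, and $E[Y^4\mid X,Z]$ is bounded.

Only the mean of $Y$ is modelled. For a binary outcome, (1) is the full GLM.

**Assumption 2.** There is a measure $G$ on the intervals $(l,r]\subset(0,1]$ of length at least $\sigma>0$, with $G\{I:z\in I\}=1$ for every $z\in(0,1]$. The law of $I$ given $(V,Z)$ is $G$ restricted to $\{I:Z\in I\}$.

This is noninformative censoring (Oller et al., 2004), with a mechanism that does not depend on $V$. It holds when a schedule independent of $(V,Z)$ cuts $(0,1]$ into pieces of length at least $\sigma$. The number of visits may be random.

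**Assumption 3.** For almost every $x$, the law of $Z$ given $X=x$ has support $[0,1]$, and the laws of $Y$ given $(X,Z)=(x,z)$ have the same null sets for all $z$.

The second part holds in every GLM. The first part allows atoms, singular laws and arbitrarily rough dependence on $x$. It implies that $W(I)\ge c_0$ for some $c_0>0$.

**The visit density.** Since $G\{l<z\}-G\{r<z\}=1$ for all $z$, the two endpoints have the same marginal measure $\Lambda$ on $(0,1)$. For a schedule, $\Lambda(B)$ is the expected number of visits in $B$. Let $g$ be the density of the absolutely continuous part of $\Lambda$. The decisive condition is
$$\int_J\frac{dt}{g(t)}<\infty\quad\text{for some nonempty open interval }J\subset(0,1).\tag{V}$$

**Information.** Let $\Xi_h$ be the set of bounded mean-zero functions $\xi(V,Z)$ with $E[\varepsilon\xi\mid X,Z]=h'\dot\mu$. These are complete-data scores of submodels that move $\theta$ in direction $h$. The corresponding observed-data scores are $S_\xi=E[\xi\mid O]$. The efficient score $\tilde S$ is the vector for which $h'\tilde S$ is the shortest element of the closure of $\{S_\xi:\xi\in\Xi_h\}$. The efficient information is $\tilde{\mathcal I}=E[\tilde S\tilde S']$; see Appendix A.1.

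**Further notation.** To break ties, give each endpoint an independent uniform mark and order marked points lexicographically. Functions on $[0,1]$ ignore the mark, and an unmarked point has mark $0$.

Let $T$ be an endpoint of $I$ chosen by a fair coin, and let $T'$ be the other one. The law $\Gamma$ of $T$ has no atoms, and $c_0\Lambda\le\Gamma\le\Lambda$ on $(0,1)$. Put $s(t)=\Gamma\{t'<t\}$, so that $s(T)$ is uniform. Condition (V) says that Lebesgue measure on some interval has a density in $L_2(\Gamma)$.

Let $\mathcal H=L_2(P_V)$, and describe the law of $(V,Z)$ by the functionals $Q(t)u=E[u(V)1\{Z\le t\}]$, $u\in\mathcal H$. For bounded $N$ with $N(0)=N(1)=0$, Assumption 2 gives
$$E[u(V)\mid I]=\frac{Q(I)u}{W(I)},\qquad E\Big[\frac{N(I)}{W(I)}\Big]=\int N(I)\,dG=0.\tag{2}$$
For an $\mathcal H$-valued measure $\kappa(dt)=u_t\,\nu(dt)$, put $|\kappa|(dt)=\|u_t\|\nu(dt)$ and $\langle\kappa,Q\rangle=\int Q(t)u_t\,\nu(dt)$. By Fubini's theorem,
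$$f(v,z)=-\kappa([z,1])(v)\quad\Longrightarrow\quad Ef(V,Z)=-\langle\kappa,Q\rangle.\tag{3}$$
Norms $\|\cdot\|$ are $L_2$ norms, and $\mathbb P_m$ is an average over a sample of size $m$.

## 3 The regression estimator

By (3), the moment conditions $E[a(X,Z)\varepsilon]=0$ are linear in $Q$. Section 4 constructs an estimator $\tilde Q$ from three samples of size $m$. Substituting it gives the root-$n$ rate. To reach the efficiency bound, we add a control variate based on (2), chosen so that the error of $\tilde Q$ cancels.

Let $m=b^3$ be the largest cube with $14m\le n$, and form 14 folds of size $m$. The values of $T$ in a fold cut the marked line into $m+1$ cells $B_i$. For a positive measure $\nu$, define the *spacing norm* $\mathrm{sp}(\nu)=\{\sum_i\nu(B_i)^2\}^{1/2}$.

**Blocks.** From fold 1, compute Turnbull's estimator $\hat W$ and put $\hat w(I)=\max\{\hat W(I),c_0\}$. Let $T_{(1)}<\dots<T_{(m)}$ be the values of $T$ in this fold, and let $\hat s(t)$ be the fraction of them below $t$.

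Cut the marked line at every $b$th of these points into $K=b^2$ *blocks*. A block is *long* if its Lebesgue length exceeds $m^{-3/5}$. Let $\bar Q(t)$ be the average of $\tilde Q(T_{(i)})$ over the block containing $t$.

**Candidates.** Call a function *simple* if it is a finite rational combination of indicators of rational boxes. Consider triples $(A,\psi,N)$ of the following kind.

- The functions $\psi(v,I)$ and $N(t)$ are simple, with $N$ reset to zero at $0$ and $1$.
- The function $A(x,s)$ is a finite sum of products $p(x)A_0(s)$. Here $p$ is simple, and $A_0$ is continuous and piecewise linear, has rational nodes and values, and vanishes at $0$ and $1$.

A *candidate* is a vector of $\dim\theta$ such triples. Enumerate the candidates by $q=1,2,\dots$, and let $C_q\ge q$ bound $|A|$, $|\partial_sA|$, $|\psi|$ and $|N|$.

The instrument of a candidate is $a(x,z)=A(x,\hat s(z))$. Let $\kappa_\theta$ be the measure in (3) for $f=a\,(y-\mu_\theta)$. It has mass
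$$\{A(x,i/m)-A(x,(i-1)/m)\}\{y-\mu_\theta(x,T_{(i)})\}$$
at $T_{(i)}$, and a continuous part $-a(x,t)\,\partial_t\mu_\theta(x,t)\,dt$. Let $\kappa^{\rm lg}_\theta$ be the continuous part on the long blocks, and put $\kappa_\theta^{\rm sh}=\kappa_\theta-\kappa_\theta^{\rm lg}$. Let $\nu_q$ be Lebesgue measure on the points $t$ of long blocks at which $A(\cdot,\hat s(t))\not\equiv0$.

The control variate $\chi_q$ and the estimating function $U_q$ are defined by
$$u_O(v)=\psi(V,I)-\psi(v,I)-\frac{N(I)}{\hat w(I)^2},\qquad \chi_q(O)=\frac{2N(I)}{\hat w(I)}+\bar Q(I)u_O,$$
$$U_q(\theta)=-\langle\kappa^{\rm sh}_\theta,\bar Q\rangle-\langle\kappa_\theta^{\rm lg},\tilde Q\rangle+\mathbb P_m\chi_q .$$

**Algorithm 1**

1. *Initial estimator.* Enumerate the rational intervals $J_j$ with closure in $(0,1)$. Let $a_j$ be the tent function on $J_j$, and let $\mathrm{Leb}_j$ be Lebesgue measure on $J_j$. Using fold 2, choose $\hat j$ to minimize $j\{1+\sqrt m\,\mathrm{sp}(\mathrm{Leb}_j)\}$. With $\tilde Q$ from folds 3–5, let $\check\theta$ minimize over $\Theta$ the estimate, through (3), of $E[a_{\hat j}(Z)(\mu_\theta^2-2Y\mu_\theta)]$.

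2. *Selection.* With $\tilde Q$ from folds 6–8, put $\hat D_q=-\partial_\theta U_q(\check\theta)$. On fold 9, compute $\mathrm{sp}(\nu_q)$ and, for each block $B$,
$$\hat\delta_B=\mathbb P_m[u_O\{1_B(R)-1_B(L)\}]-\kappa^{\rm sh}_{\check\theta}(B).$$
Among candidates with $C_q\le\log m$ and $|\hat D_q^{-1}|\le\log m$, let $\hat q$ minimize
$$\|\hat D_q^{-1}\chi_q\|_m+\frac2\sigma\Big(K\sum_B\|\hat D_q^{-1}\hat\delta_B\|_m^2\Big)^{1/2}+C_q^2|\hat D_q^{-1}|\sqrt m\,\mathrm{sp}(\nu_q),\tag{4}$$
where $\|\cdot\|_m$ is the empirical norm on fold 10. Let $\hat\Sigma$ be the second moment matrix of $\hat D_{\hat q}^{-1}\chi_{\hat q}$ on that fold.

3. *Update.* With $\tilde Q$ from folds 11–13 and $\mathbb P_m$ from fold 14, compute $\check\theta+\hat D_{\hat q}^{-1}U_{\hat q}(\check\theta)$. If no candidate qualified, keep $\check\theta$.

4. *Averaging.* Let $\hat\theta_n$ be the mean of the results over the 14 cyclic rotations of the folds.

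Rotating folds is a classical device (Schick, 1986), as is approximating an optimal instrument (Chamberlain, 1987). Criterion (4) weighs variance against imbalance, in the spirit of Hirshberg and Wager (2021).

We treat $\sigma$ and $c_0$ as known. They may be replaced by half the smallest observed width and half the empirical $1/\log m$ quantile of $\hat W(I)$, using two further folds. These converge to half the essential infima of $R-L$ and $W(I)$, the second by Theorem 1 below, and the proofs apply conditionally on them.

## 4 Debiased Turnbull estimator for the distribution of $(V,Z)$

This section uses only Assumption 2 and the bound $W(I)\ge c_0$. Constants $C$ depend only on $\sigma$ and $c_0$.

Let $\hat W$ be any distribution function that maximizes $\mathbb P_m\log F(I)$. The first result is an analogue of the isotonic regression bounds of Zhang (2002).

**Theorem 1.** *For $0<x\le1$,*
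$$E\,\Lambda\{t:|\hat W(t)-W(t)|>x\}\le \frac{C}{mx^3}.$$
*Consequently, for an independent interval $I$, we have $E|\hat w(I)-W(I)|^4\le C/m$ and $E|\hat w(I)-W(I)|^2\le Cm^{-2/3}$.*

The fourth-moment bound has no logarithmic factor, which is what allows us to reach the exact threshold (V).

We now correct $\hat W$ by solving a linearization of (2) through repeated nearest-neighbour regression. The scheme resembles fitted value iteration (Gordon, 1995).

A *pass* takes a sample of size $m\ge4$, weights $e_i\in(0,1]$, increments $\eta_i$ and a terminal value $F^*$. Form disjoint groups of sizes $m_j=\lfloor m/(2j^2)\rfloor$ for $1\le j\le j_0=\lfloor m^{1/4}\rfloor$. Every iterate equals $0$ at $t=0$ and $F^*$ at $t=1$. On $(0,1)$, start from $F_{j_0+1}=0$, and for $j=j_0,\dots,1$ put
$$F_j(t)=(1-e_i)F_{j+1}(T_i)+e_iF_{j+1}(T_i')+\eta_i.\tag{5}$$
Here $i$ is the member of group $j$ with the smallest $T_i\ge t$. If there is none, or if $T_i=1$, put $F_j(t)=F^*$. The pass returns $F_1$.

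Take three independent samples.

- The first gives $\hat w$ and the empirical law $\mathbb P'$ of $V$.
- A pass on the second gives $\tilde W$. It uses $e=c_0^2/\hat w(I)^2$, $\eta=2c_0^2\,\mathrm{sgn}(T-T')/\hat w(I)$ and $F^*=1$.
- A pass on the third gives $\tilde Q$. It uses $e=1$, $\eta u=u(V)\{\tilde W(T)-\tilde W(T')\}$ and $F^*=\mathbb P'$.

Each $\tilde Q(t)$ is a finite combination of point masses. We measure the size of $\kappa$ by
$$[\kappa]^2=\sum_{j=0}^m|\kappa|\big(\{t:\lfloor ms(t)\rfloor=j\}\big)^2 .$$

**Theorem 2.** *For every nonrandom $\kappa$ with $|\kappa|$ finite,*
$$E\langle\kappa,\tilde Q-Q\rangle^2\le C[\kappa]^2.$$
*In particular, if $f(v,\cdot)$ is absolutely continuous and $f(v,1)=0$, the resulting estimator of $Ef(V,Z)$ has mean squared error at most*
$$\frac Cm\int_0^1\frac{E[\partial_tf(V,t)^2]}{g(t)}\,dt .$$

The bound does not depend on the dimension of $V$, and $g$ is never estimated. The proofs are in Appendices A.2 and A.3.

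## 5 Asymptotic properties

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\gamma_0\ne0$.*

*(a) If (V) holds, then $\tilde{\mathcal I}$ is nonsingular. Otherwise $\tilde{\mathcal I}=0$.*

*(b) Suppose that (V) fails, that $Z$ is independent of $X$, and that $Y$ follows an exponential dispersion family with natural parameter in the interior of its domain. Then there are $\gamma_n\to\gamma_0$ and $W_n$ with $\sup|dW_n/dW-1|\to0$ and $\sqrt n(\gamma_n-\gamma_0)\to\infty$, such that the total variation distance between the laws of the sample under $(\gamma_n,W_n)$ and $(\gamma_0,W)$ tends to zero. All other components of the model are held fixed.*

Part (b) is set in the model of Toloba et al. (2026), without exact observations. So neither independence of the covariates nor a parametric outcome distribution weakens the condition needed for the slope.

**Theorem 4.** *Suppose that Assumptions 1–3 and (V) hold. Then $\check\theta-\theta_0=O_p(n^{-1/2})$. If also $\gamma_0\ne0$, then*
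$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\tilde{\mathcal I}^{-1}\tilde S(O_i)+o_p(1)\ \xrightarrow{d}\ N(0,\tilde{\mathcal I}^{-1}),$$
*and $\hat\Sigma\to\tilde{\mathcal I}^{-1}$ in probability.*

An estimator that is asymptotically linear with the efficient influence function is regular and efficient. No regular estimator exists when the information is zero (van der Vaart, 1998, Chapter 25). Hence, at $\gamma_0\neq0$, **a regular estimator exists if and only if (V) holds, and $\hat\theta_n$ is then efficient.** The bound is the same as if $G$ were known.

The last result shows that the dependence of the visits on $X$ cannot also be left free.

**Theorem 5.** *Consider logistic models with $X$ uniform on $[0,1]$ and a single visit, independent of $(Y,Z)$ given $X$. Allow any conditional density of $Z$ with values in $[1/2,3/2]$, and any conditional density of the visit on $[1/4,3/4]$ with values in $[1,4]$. There is $c>0$ such that, for every $n$ and every estimator $\hat\gamma$, the supremum of $\Pr(|\hat\gamma-\gamma|\ge c)$ over these models is at least $1/2$.*

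The proofs are in Appendices A.4–A.6.

## 6 Illustrative examples

### 6.1 Scheduled visits

Suppose that one visit has a density bounded below on some interval, however short. Then (V) holds, even if all other visits fall on fixed dates and most of the range of $Z$ is never inspected.

A single visit $T_0$ with density $g$ shows where the condition comes from. For $f=a\varepsilon$ with $a(x,1)=0$, an unbiased substitute for $f(V,Z)$ is
$$-1\{Z\le T_0\}\,\partial_zf(V,T_0)/g(T_0).$$
The derivative $\partial_zf=\varepsilon\,\partial_za-a\,\partial_z\mu_{\theta_0}$ cannot vanish for two values of $y$ unless $a=0$. The instrument must therefore be supported where $1/g$ is locally integrable, and any one such interval is enough.

### 6.2 Fixed thresholds

With fixed brackets $g=0$, so (V) fails. It also fails when the thresholds range over a dense countable set.

Even an almost everywhere positive density is not enough. On $[1/4,3/4]$, take $1/g(t)$ proportional to $\sum_k2^{-k}|t-t_k|^{-1}$, where $(t_k)$ enumerates the rationals in that interval.

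On the other hand, it suffices to shift one threshold by a small uniform amount for any fixed, randomly chosen fraction of the subjects. This restores the root-$n$ rate.

## 7 Discussion

Under the assumptions above, root-$n$ inference with an interval-censored covariate needs no model for the covariates. Whether it is possible depends only on the visit design, through (V).

The results have four main limitations.

- Efficiency refers to the mean model (1). For a nonbinary outcome, a full exponential family may have a smaller bound.
- At $\gamma_0=0$ we prove only the root-$n$ rate of $\check\theta$. Testing $\gamma=0$ is elementary, because $E[Y\mid X,I]=\mu(\alpha+\beta'X)$ under that hypothesis.
- Exact observations and arbitrarily short intervals are not covered.
- Algorithm 1 was designed for the proof, and its finite-sample behaviour has not been studied.

Theorem 2 does not use (1), so it may also serve for Cox regression and for residual diagnostics.

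## Appendix A

### A.1 Preliminary results

**Lemma A.1.** *If $N(0)=0$, then $\int N^2d\Gamma\le\sigma^{-2}\int N(I)^2dG$.*

*Proof.* Put $F(x)^2=\int N(r)^21\{r\le x\}\,dG$. We have $N(r)=N(I)+N(l)$ and $l\le r-\sigma$, and the endpoints have the same marginal on $(0,1)$. Hence $F(x)\le\|N(I)\|_G+F(x-\sigma)$. Since $F(x)=0$ for $x<\sigma$, this gives $F(1)\le\|N(I)\|_G/\sigma$. Finally, $\int N^2d\Gamma\le F(1)^2$. ∎

**Lemma A.2.** *Let $\nu$ be a finite positive measure, and let $B_i$ be the cells cut by $m'\le m$ independent copies of $T$.*

*(a) $E\sum_i\nu(B_i)^2\le C(m/m')[\nu]^2$.*

*(b) If $m'=m$, then $E\{[\nu]^2/\mathrm{sp}(\nu)^2\}\le2$, with $0/0=0$. Hence $\sup_j[\nu_j]/\{j\,\mathrm{sp}(\nu_j)\}=O_p(1)$ for nonrandom measures $\nu_j$.*

*(c) If $\kappa$ has $\Gamma$-density $k$, then $[\kappa]^2\le\|k\|_\Gamma^2/m$.*

*Proof.* Let $p_j$ be the $\nu$-mass of $\{\lfloor ms\rfloor=j\}$. Two points share a cell with probability $(1-|s(t)-s(t')|)^{m'}$. The expectation in (a) is therefore at most $\sum_{j,j'}p_jp_{j'}\exp\{-m'(|j-j'|-1)_+/m\}$, which gives (a).

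For (b), let $n_j$ count the sample points in $\{\lfloor ms\rfloor=j\}$. Two applications of Cauchy–Schwarz give
$$\mathrm{sp}(\nu)^2\ge\sum_j\frac{p_j^2}{n_j+1}\ge\frac{[\nu]^4}{\sum_jp_j^2(n_j+1)},$$
and $En_j\le1$. Summing the bounds with weights $j^{-2}$ gives the statement about the supremum. Part (c) is Cauchy–Schwarz. ∎

**Scores.** Truncate $\varepsilon$ at a large constant, centre it given $(X,Z)$, and rescale. By Assumption 1 this produces a bounded $\omega$ with $E[\omega\mid X,Z]=0$ and $E[\varepsilon\omega\mid X,Z]=1$. For $\xi\in\Xi_h$ and small $t$, the likelihood ratio
$$1+t\xi+\omega\big\{(\mu_{\theta_0+th}-\mu_{\theta_0})(1+tE[\xi\mid X,Z])-th'\dot\mu\big\}$$
defines a submodel with parameter $\theta_0+th$ and score $\xi$.

Since $\Xi_h=\omega h'\dot\mu+\Xi_0$, the vector $\tilde S$ is the residual of $E[\omega\dot\mu\mid O]$ after projection on the closure of $\{S_\xi:\xi\in\Xi_0\}$. In particular, $\tilde{\mathcal I}=E[\tilde S\omega\dot\mu']$.

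For every bounded $\xi$, the function $\xi-E\xi-\omega E[\varepsilon\xi\mid X,Z]$ lies in $\Xi_0$. Orthogonality to these functions gives
$$E[\tilde S\mid V,Z]=E[\tilde S\omega\mid X,Z]\,\varepsilon.\tag{A.1}$$
Scores for $G$ have mean zero given $(V,Z)$. They are orthogonal to every $S_\xi$ and do not affect $\tilde S$.

For a score $\xi$, put $\dot Q(t)u=E[u(V)\xi1\{Z\le t\}]$. This functional is represented in $\mathcal H$ by $N_v(t)=E[\xi1\{Z\le t\}\mid V=v]$. If $W_v$ is the law of $Z$ given $V=v$, then $\|S_\xi\|^2=\iint N_v(I)^2W_v(I)^{-1}dG\,dP_V$. Lemma A.1 therefore gives
$$\int\|\dot Q(t)\|^2d\Gamma\le\sigma^{-2}\|S_\xi\|^2.\tag{A.2}$$

### A.2 Proof of Theorem 1

We compare $\hat W$ with a nonrandom barrier. Put $h=x/2$ and $W_1=W-h+hW^2$. Let $W_2$ be $W_1$ rounded down to a multiple of $c_0^2h/16$. Then $W_2$ is nondecreasing, takes at most $C/h$ values, and satisfies $W-x\le W_2\le W$ and $W_2(I)\ge c_0/2$.

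Since $W_1(I)=W(I)\{1+hW(l)+hW(r)\}$, we have
$$\frac1{1+2hW(r)}+\frac{hc_0}4\le\frac{W(I)}{W_1(I)}\le\frac1{1+2hW(l)}-\frac{hc_0}4 .$$
Rounding changes the middle ratio by at most $d=hc_0/8$. The endpoints have the same marginal, so for Borel $B\subset(0,1)$,
$$\Psi(B):=E\Big[\frac{1_B(R)-1_B(L)}{W_2(I)}\Big]\ge2d\,\Lambda(B).$$
Let $\Psi_m$ be the empirical version of $\Psi$.

The set $B^*=\{\hat W<W_2\}$ contains $\{W-\hat W>x\}$ and excludes $0$ and $1$. The function $\min\{\hat W+\epsilon,\max(\hat W,W_2)\}$ is nondecreasing. For small $\epsilon>0$ it equals $\hat W+\epsilon1_{B^*}$ at all observed endpoints. Optimality of $\hat W$ therefore gives
$$\mathbb P_m\big[\{1_{B^*}(R)-1_{B^*}(L)\}/\hat W(I)\big]\le0.$$
When the numerator is $1$, we have $\hat W(I)<W_2(I)$. When it is $-1$, the reverse holds. Hence $\Psi_m(B^*)\le0$.

On each level set of $W_2$, the set $B^*$ is an initial segment. It follows that
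$$d\,\Lambda(B^*)\le\sum_{\text{level sets}}\ \sup_B\{(\Psi-\Psi_m)(B)-d\,\Lambda(B)\},$$
where $B$ ranges over the initial segments of the level set.

Fix a level set, and let $\Omega(y)$ be the supremum of $|(\Psi-\Psi_m)(B)|$ over its initial segments with $\Lambda(B)\le y$. These sets are nested. Treat the two endpoints separately, symmetrize, and apply the inequalities of Doob and Khintchine to the ordered partial sums. This gives $E\Omega(y)^4\le Cy^2/m^2$ for $y\ge1/m$.

With $y_k=2^k/(md^2)$, the supremum is at most $\Omega(y_0)+\sum_{k\ge1}\Omega(y_k)^4/(dy_{k-1})^3$. Its mean is at most $C/(md)$. Summing over the level sets gives $E\Lambda(B^*)\le C/(mx^3)$.

Reflecting $[0,1]$ handles the deviations of the opposite sign. The moment bounds follow by integrating in $x$, using $\Lambda(0,1)\le1/\sigma$ and $|\hat w(I)-W(I)|\le|\hat W(I)-W(I)|$. ∎

### A.3 Proof of Theorem 2

One lemma covers both passes. In it, $M$ is either $W$, acting on $\mathbb R$, or $Q$, acting on $\mathcal H$. In both cases $\|M(t')-M(t)\|^2\le|W(t')-W(t)|$.

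**Lemma A.3.** *Run a pass with $F^*=M(1)$ and a nonrandom weight function $e(I)\in[c_0^2,1]$. The increments may depend on auxiliary data $\mathcal A$ independent of the sample. Put*
$$\zeta=\eta-e\{M(T)-M(T')\},\qquad \rho(t)=E[\zeta\mid T=t,\mathcal A]\,1\{0<t<1\}.$$
*Suppose that, for some $C_1\ge1$ and all nonrandom $u$ and $k$,*
$$E[(\zeta u)^2\mid T]\le C_1\|u\|^2,\qquad E\langle k\Gamma,\rho\rangle^2\le C_1\|k\|_\Gamma^2/m.$$
*Then $E\langle\kappa,F_1-M\rangle^2\le CC_1[\kappa]^2$.*

*Proof.* The errors $\Delta_j=F_j-M$ vanish at $0$ and $1$, so we work on $(0,1)$.

*Contraction.* Define two Markov kernels, both killed on leaving $(0,1)$. The kernel $\Pi_j$ moves $t$ to the point $T_i$ selected in (5). The kernel $\Pi$ is
$$\Pi f(t)=E[(1-e)f(T)+ef(T')\mid T=t].$$
Both are contractions of $L_1(\Gamma)$. For $\Pi$, this is because $T$ and $T'$ are exchangeable given $I$. For $\Pi_j$, it is because the cell to the left of $T_i$ has conditional mean $\Gamma$-mass at most $1/m_j$. By Jensen's inequality, both are also contractions of $L_2(\Gamma)$.

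We have $\Pr(T'>T\mid T)\ge c_0/2$, and $\Pi_j$ never moves left. So with probability at least $c_0^3/2$, a step of $\Pi_j\Pi$ is killed or moves right by at least $\sigma$. A product $\Pi^*$ of $k$ such steps therefore satisfies $\Pi^*1\le C\vartheta^{2k}$, where $\vartheta<1$ depends only on $\sigma$ and $c_0$. Since $(\Pi^*f)^2\le\Pi^*1\cdot\Pi^*f^2$, its norm on $L_2(\Gamma)$ is at most $C\vartheta^k$.

*Pointwise bound.* Fix $u$ and put $v_j(t)=E\{\Delta_j(t)u\}^2$. The error of the $i$th response in (5) is
$$\mathrm{err}_i=(1-e_i)\Delta_{j+1}(T_i)+e_i\Delta_{j+1}(T_i')+\zeta_i,$$
and it is zero when the terminal value is used. Convexity gives
$$v_j\le(1+\epsilon)\Pi_j\Pi v_{j+1}+C_\epsilon C_1\|u\|^2.$$
Choose $\epsilon$ with $(1+\epsilon)\vartheta^2<1$ and iterate. Then $v_j\le CC_1\|u\|^2$ for all $j$. Consequently $E[(\mathrm{err}_i\,u)^2\mid T_i]\le CC_1\|u\|^2$.

*One level.* Define nonrandom measures by $\kappa_1=\kappa$, $\kappa_j'=\kappa_j\Pi_j$ and $\kappa_{j+1}=\kappa_j'\Pi$. Let $B_i$ be the cells of group $j$, and put $H_j^2=E\sum_i|\kappa_j|(B_i)^2$.

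The quantity $\langle\kappa_j,\Delta_j\rangle$ differs from $\sum_i\mathrm{err}_i\,\kappa_j(B_i)$ by at most $\sum_i|\kappa_j|(B_i)(\mathrm{osc}_{B_i}W)^{1/2}$. The oscillations sum to at most one, so this difference has mean square at most $H_j^2$.

Given $\mathcal A$ and the groups already used, the sum $\sum_i\mathrm{err}_i\,\kappa_j(B_i)$ has mean $\langle\kappa_{j+1},\Delta_{j+1}\rangle+\langle\kappa_j',\rho\rangle$. Deleting observation $i$ changes it by $(\mathrm{err}_i-\mathrm{err}_{i+})\kappa_j(B_i)$, where $i+$ is the next point to the right.

The Efron–Stein inequality (Efron and Stein, 1981) bounds a variance by the sum of the mean squares of such changes. With the pointwise bound, it gives
$$\langle\kappa_j,\Delta_j\rangle=\langle\kappa_{j+1},\Delta_{j+1}\rangle+\langle\kappa_j',\rho\rangle+\mathrm{rem}_j,\qquad E\,\mathrm{rem}_j^2\le CC_1H_j^2.$$

*Summation.* By Lemma A.2(a), $H_j\le Cj[\kappa_j]$. For group 1, Cauchy–Schwarz gives $E\sum_i|\kappa|(B_i)f(T_i)\le H_1\sqrt m\|f\|_\Gamma$. So $\kappa_1'$ has a $\Gamma$-density of norm at most $C\sqrt m[\kappa]$.

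By the contraction bound, all later measures $\kappa_j$ and $\kappa_j'$ have densities of norm at most $C\vartheta^j\sqrt m[\kappa]$. Lemma A.2(c) then gives $H_j\le Cj\vartheta^j[\kappa]$. Summing over levels, the root mean square of $\langle\kappa,\Delta_1\rangle$ is at most
$$C\sqrt{C_1}\,[\kappa]\Big(\sum_jj\vartheta^j+\vartheta^{j_0}\sqrt m\Big)\le C\sqrt{C_1}\,[\kappa].\qquad∎$$

**The pass for $W$.** Condition on the first sample. Then
$$\zeta=c_0^2\,\mathrm{sgn}(T-T')\Big\{\frac1{W(I)}-\frac{(W(I)-\hat w(I))^2}{W(I)\hat w(I)^2}\Big\},$$
which is bounded. By (2), the first term has mean zero given $T\in(0,1)$. The lemma applies with $C_1=C(1+m\int|\hat w(I)-W(I)|^4dP)$, whose mean is bounded by Theorem 1.

Thus $\Delta=\tilde W-W$ satisfies $E\langle\kappa,\Delta\rangle^2\le C[\kappa]^2$. Taking a point mass gives $E\Delta(t)^2\le C$.

**The pass for $Q$.** First use the terminal value $Q(1)=P_V$. Then
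$$\zeta u=u(V)\{\Delta(T)-\Delta(T')\}+\mathrm{sgn}(T-T')\{u(V)W(I)-Q(I)u\}.$$
The first hypothesis of the lemma holds because $E[u(V)^2\mid I]\le\|u\|^2/c_0$. By (2), the last term has mean zero given $(T,T')$. Hence, for $k$ vanishing at $0$ and $1$, we have $\langle k\Gamma,\rho\rangle=\int k'\Delta\,d\Gamma$, where
$$k'(t)=E[k_T(V)\mid T=t]-E[k_T(V)\mid T'=t].$$
Since $\|k'\|_\Gamma\le2c_0^{-1/2}\|k\|_\Gamma$, the second hypothesis follows from the result for $W$.

Replacing $P_V$ by $\mathbb P'$ adds $p(t)(\mathbb P'-P_V)$ to the output, where $p(t)\in[0,1]$ depends only on the third sample. This contributes a mean square of at most $|\kappa|([0,1])^2/m\le2[\kappa]^2$.

The last assertion of the theorem follows from Lemma A.2(c) and $\Gamma\ge c_0\Lambda$. ∎

### A.4 Proof of Theorem 3

Let $H_0^1$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both ends and have a square-integrable derivative. For $A(x,\cdot)\in H_0^1$, define
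$$\kappa_A(dt)=\{y-\mu_{\theta_0}(x,t)\}\,\partial_sA(x,s(t))\,\Gamma(dt)-A(x,s(t))\,\partial_t\mu_{\theta_0}(x,t)\,dt.$$
Below, $G$ is extended by independent uniform marks.

**Lemma A.4.** *Let $\gamma_0\ne0$, and let $\phi\in L_2(P)$ satisfy $E[\phi\mid V,Z]=a(X,Z)\varepsilon$. Then $a$ has a version $A(x,s(z))$ such that, for almost every $x$, $A(x,\cdot)\in H_0^1$ and $a(x,t)\,dt$ has a density in $L_2(\Gamma)$. Moreover, for almost every $v$ and all $B$,*
$$\int\phi(v,I)\{1_B(l)-1_B(r)\}\,dG=\kappa_A(B)(v).\tag{A.3}$$

*Proof.* By Assumption 3, $W_v$ is equivalent to the law $W_x$ of $Z$ given $X=x$, which has full support. So $W_v(I)$ is bounded below in $I$, and $\phi(v,\cdot)\in L_2(G)$ for almost every $v$.

The left side of (A.3) is therefore a measure of total mass zero, with a density $k(v,\cdot)\in L_2(\Gamma)$ that ignores marks. Its mass on $\{t<z\}$ is $f(v,z)=\int_{I\ni z}\phi(v,I)\,dG$. This function is left-continuous in $z$, and it equals $a\varepsilon$ for $W_x$-almost every $z$.

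For $y\ne y'$, let $A(x,\cdot)$ be the primitive, on the $s$ scale, of $\{k(y,x,\cdot)-k(y',x,\cdot)\}/(y-y')$. Then $A(x,s(z))=a(x,z)$ for $W_x$-almost every $z$. Sets of full $W_x$-measure are dense. By left-continuity, $A$ is the same for almost all pairs $(y,y')$, and
$$f(v,z)=A(x,s(z))\{y-\mu_{\theta_0}(x,z)\}\quad\text{for all }z.$$
The product rule now gives (A.3). In that identity, the left side and the first term of $\kappa_A$ have densities in $L_2(\Gamma)$. Since $|\partial_t\mu_{\theta_0}|$ is bounded below, so does $a(x,t)\,dt$. ∎

**Part (a).** By Assumptions 1 and 3, $E[a_j(Z)\dot\mu\dot\mu']$ is positive definite for every tent function $a_j$. Under (V), choose $j$ with $\int_{J_j}dt/g<\infty$, and put $f=a_j\,h'\dot\mu\,\varepsilon$. For $\xi\in\Xi_h$, inequality (A.2) gives
$$E[a_j(h'\dot\mu)^2]=E[f\xi]=-\langle\partial_tf\,dt,\dot Q\rangle\le C|h|\,\|S_\xi\|.$$
Hence $h'\tilde{\mathcal I}h>0$ for $h\neq0$.

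Now suppose that (V) fails. By (A.1), Lemma A.4 applies to each coordinate of $\tilde S$. If $a(x,z)\ne0$, left-continuity bounds $|a(x,\cdot)|$ below on an interval. Lebesgue measure on that interval then has a density in $L_2(\Gamma)$, a contradiction. So $E[\tilde S\mid V,Z]=0$, and $\tilde{\mathcal I}=E[\tilde S\omega\dot\mu']=0$.

**Part (b).** Fix $x$. Let $p_z(y)$ be the conditional density of $Y$, let primes denote derivatives in $z$, and put $p_I=\int_Ip_z\,dW$.

Consider the path $(\gamma_0+t,(1+t\xi)W)$, where $\xi(z)$ is bounded and centred. Put $N(z)=\int_{(0,z]}\xi\,dW$ and $\nu(dz)=(z/\gamma_0)W(dz)$. Integration by parts shows that the observed-data score is
$$\frac1{p_I}\Big\{N(R)p_R-N(L)p_L+\int_Ip_z'\,\{\nu(dz)-N(z)\,dz\}\Big\}.\tag{A.4}$$

For $z$ in the closure of $I$, the functions $p_z$, $p_z'$ and $p_z''$ are uniformly bounded in $L_2(1/p_I)$. To see this, let $I'\subset I$ be an interval of small fixed length whose closure contains $z$. Jensen's inequality gives $1/p_I\le W(I')^{-2}\int_{I'}p_{z'}^{-1}dW(z')$. Also, $\int(1+y^4)p_z^2/p_{z'}$ is bounded for $z'$ near $z$, because the natural parameter is interior.

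Take partitions of $(0,1]$ into left-open intervals $J$, with mesh tending to zero, such that each atom of $W$ is eventually a partition point. Each $J$ carries a continuous $N_J\ge0$, compactly supported in its interior, with $\int N_J\,dz=1$ and $\|N_J\|_\Lambda$ as small as we wish. Otherwise Riesz's theorem would give Lebesgue measure on the interior of $J$ a density in $L_2(\Lambda)$, and (V) would hold.

Put $N=\sum_J\nu(J)N_J$. The boundary terms of (A.4) are then arbitrarily small in $L_2(P)$. The measure $\nu-N\,dz$ has mass zero on each $J$. So the integral in (A.4) has $L_2(1/p_I)$ norm at most $C$ times the mesh, plus $C$ times the $W$-mass of the at most two cells cut by $L$ and $R$. This tends to zero for each $I$, and dominated convergence applies.

This $N$ is continuous and vanishes at $0$ and $1$. It is a uniform limit of functions $\int_{(0,z]}\xi\,dW$: take $\xi=N(J')/W(J')$ on the cells $J'$ of a fine partition. Expression (A.4) is continuous in $N$ for the uniform norm.

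Thus, for every $\epsilon>0$, some path has a score of norm below $\epsilon$. Along it, the Hellinger distance is at most $\epsilon t$ for small $t$. At $t=(\epsilon n)^{-1/2}$, the laws of the two samples are within $C\sqrt\epsilon$ in total variation. Letting $\epsilon\to0$ slowly enough proves (b). ∎

### A.5 Proof of Theorem 4

Constants may now depend on the true distribution.

#### A.5.1 The initial estimator

By (V) and Lemma A.2, the minimum that defines $\hat j$ is $O_p(1)$. Hence $\hat j=O_p(1)$ and $[\mathrm{Leb}_{\hat j}]=O_p(m^{-1/2})$.

Let $\mathcal E(\theta)$ be the estimation error of the objective function. Given fold 2, Theorem 2 bounds the mean square of each partial derivative of $\mathcal E$ by $C[\mathrm{Leb}_{\hat j}]^2$, uniformly in $\theta$. The constant depends on $\hat j$ and on the order of the derivative. Sobolev's embedding on $\Theta$ gives $\sup|\nabla\mathcal E|=O_p(m^{-1/2})$.

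The population objective exceeds its value at $\theta_0$ by $E[a_{\hat j}(\mu_\theta-\mu_{\theta_0})^2]\ge c_{\hat j}|\theta-\theta_0|^2$, with $c_{\hat j}>0$. Therefore $c_{\hat j}|\check\theta-\theta_0|\le\sup|\nabla\mathcal E|$, which proves the first assertion.

#### A.5.2 Expansions

Write $O^*(x_m)$ for a term bounded by $x_m$ times a power of $\log m$, with probability tending to one, simultaneously for all $q$ with $C_q\le\log m$. There are at most $\log m$ such candidates, so moment bounds give $O^*$ bounds.

With probability tending to one, the blocks have two properties. First, $\max_B|K\Gamma(B)-1|=o(1)$, by concentration of uniform spacings. Second, $\sum n_j^2\le9b$ over every window of $3b$ consecutive sets $\{\lfloor ms\rfloor=j\}$, where $n_j$ counts the points of fold 1.

For the second property, take independent Poisson counts of mean one. Rosenthal's inequality bounds the failure probability of a window by any power of $1/b$. Conditioning the total to equal $m$ costs only a factor $O(\sqrt m)$.

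Let $Q^b$ be defined like $\bar Q$, with $Q$ in place of $\tilde Q$, and let a subscript $B$ denote the value on block $B$. On the event above, Theorem 2 and Cauchy–Schwarz give, for weights $u_B\in\mathcal H$ that do not depend on $\tilde Q$,
$$E\Big\{\sum_B(\bar Q_B-Q^b_B)u_B\Big\}^2\le\frac Cm\,K\sum_B\|u_B\|^2.\tag{A.5}$$
If $|u|\le1+|y|$ and $t\in B$, we also have
$$|\{Q^b_B-Q(t)\}u|\le C\,\mathrm{osc}_BW,\qquad\sum_B\mathrm{osc}_BW\le1.\tag{A.6}$$

Given fold 1, define
$$\lambda(B)=E[u_O\{1_B(R)-1_B(L)\}],\qquad\delta_B=(\lambda-\kappa^{\rm sh}_{\check\theta})(B),\qquad D_q=E[a\dot\mu'],$$
$$\phi_q=W(I)\{\psi(V,I)-E[\psi(V,I)\mid I]\}+N(I)/W(I).$$
Let $\lambda_0$ be $\lambda$ with $W(I)$ in place of $\hat w(I)$.

By (2), $E\phi_q=0$. By (A.5), (A.6) and Theorem 1, $\|\chi_q-\phi_q\|=O^*(m^{-1/6})$. Using (2) again,
$$\int\chi_q\,dP-\langle\lambda,\bar Q-Q\rangle=-\int\frac{N(I)\{W(I)-\hat w(I)\}^2}{W(I)\hat w(I)^2}\,dP=O^*(m^{-2/3}).$$
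On each block, $\lambda-\kappa^{\rm sh}_{\check\theta}$ has variation at most $CC_q(1+|y|)m^{-3/5}$. By (A.6), replacing $Q$ by $Q^b$ against this measure costs $O^*(m^{-3/5})$. Therefore, in the update step,
$$U_q(\check\theta)=\mathbb P_m\phi_q-D_q(\check\theta-\theta_0)+\sum_B(\bar Q_B-Q_B^b)\delta_B-\langle\kappa^{\rm lg}_{\check\theta},\tilde Q-Q\rangle+O^*(m^{-3/5}).\tag{A.7}$$
The same bounds applied to $\partial_\theta\kappa_\theta$, with $Km^{-3/5}=m^{1/15}$, give
$$\hat D_q-D_q=O^*(m^{-1/3}+[\nu_q]).\tag{A.8}$$

Put $\tau_q^2=K\sum_B\|\hat D_q^{-1}\delta_B\|^2$, and let $\pi_q$ be the last term of (4). For every $v$,
$$K\sum_BE|\hat\delta_B(v)-\delta_B(v)|^2\le CC_q^2m^{-1/3},\qquad K\sum_B|\delta_B(v)|^2\le CC_q^2(y^2+m^{1/15}).$$
By Chebyshev's inequality on fold 10, criterion (4) for a qualifying candidate equals
$$\|\hat D_q^{-1}\phi_q\|+2\tau_q/\sigma+\pi_q+O^*(m^{-1/6}).\tag{A.9}$$

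#### A.5.3 A nearly optimal candidate

Let $\phi^*=\tilde{\mathcal I}^{-1}\tilde S$.

**Lemma A.5.** *For each $\epsilon>0$, some fixed candidate qualifies with probability tending to one and has criterion at most $\|\phi^*\|+\epsilon+o_p(1)$.*

*Proof.* Apply Lemma A.4 to each coordinate of $\phi^*$. Let $\|A\|_x^2$ be $\int(\partial_sA)^2ds$ plus the squared $L_2(\Gamma)$ norm of the density of $a(x,t)\,dt$.

*Truncation.* Multiply $\phi^*$ and $A$ by $1\{\|A\|_x\le M_1\}$. For those $v$ with $\|\phi^*(v,\cdot)\|_G>M_2$, replace $\phi^*(v,\cdot)$ by its projection in $L_2(G)$ on the closure of $\{N(I):N\text{ bounded},\ N(0)=0\}$. This preserves (A.3). By (A.3) and Lemma A.1, the projection has norm at most $CM_1(1+|y|)$.

The resulting function $\phi^\circ$ lies in $L_2(P_V\times G)$ and has mean zero. It converges to $\phi^*$ in $L_2(P)$ as $M_2\to\infty$ and then $M_1\to\infty$. Its instrument satisfies $E[a\dot\mu']=E[\phi^\circ\omega\dot\mu']$, which converges to the identity matrix.

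*An exact control variate.* Put $\psi=\phi^\circ/W(I)$. Let $N(I)/W(I)$ be the projection in $L_2(P)$ of $E[\phi^\circ\mid I]$ on the space
$$\{N(I)/W(I):N\in L_2(\Lambda),\ N(0)=N(1)=0\},$$
which is closed by Lemma A.1. Let $\zeta(I)$ be the residual.

Orthogonality to the element with $N=1_{[z,z')}$ shows that $\int_{I\ni z}\zeta\,dG$ does not depend on $z$. Its value is $E\zeta=0$. Hence, by (A.3),
$$\lambda_0(B)(v)=\int\{\zeta(I)-\phi^\circ(v,I)\}\{1_B(r)-1_B(l)\}\,dG=\kappa_A(B)(v).$$
The function $\phi_q$ of this triple is $\phi^\circ-\zeta$. It is orthogonal to $\zeta$, so its norm is at most $\|\phi^\circ\|$.

*Approximation.* Three objects depend continuously on $(A,\psi,N)$: the function $\phi_q$, the matrix $E[A(X,s(Z))\dot\mu']$, and the density of $\lambda_0-\kappa_A$ in $L_2(P_V\times\Gamma)$. The relevant norms are $(E\|A\|_X^2)^{1/2}$, that of $L_2(P_V\times G)$, and that of $L_2(\Lambda)$. Simple functions are dense in the last two spaces.

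For the first norm, let $\mathcal O$ be the open set of points of $(0,1)$ having a neighbourhood on whose preimage under $s$ Lebesgue measure has a density in $L_2(\Gamma)$. The continuous function $A(x,\cdot)$ vanishes off $\mathcal O$. Its soft thresholds $\mathrm{sgn}(A)(|A|-\epsilon')_+$ have compact support in $\mathcal O$, and they converge to it in $\|\cdot\|_x$ as $\epsilon'\to0$.

On functions supported in a fixed compact subset of $\mathcal O$, this norm is equivalent to the $H^1_0$ norm. So $A(x,\cdot)$ lies in the separable Hilbert space spanned by rational piecewise linear functions with compact support in $\mathcal O$. Finite sums $\sum p(x)A_0(s)$ with such factors therefore approximate $A$. Fix a candidate $q$ obtained in this way.

*Limit of the criterion.* We have $\sup|\hat s-s|\to0$ in probability. With probability tending to one, the instrument is thus supported in a fixed set on which Lebesgue measure has a density in $L_2(\Gamma)$. The long blocks have total $\Gamma$-mass $O(m^{-1/15})$. By Lemma A.2, both $\sqrt m[\nu_q]$ and $\sqrt m\,\mathrm{sp}(\nu_q)$ tend to zero in probability. Hence $\hat D_q\to E[A(X,s(Z))\dot\mu']$ by (A.8), and $\pi_q\to0$.

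A measure with $\Gamma$-density $k$ satisfies $K\sum_B\|\int_Bk\,d\Gamma\|^2\le2\|k\|_\Gamma^2$. In this norm, $\lambda\to\lambda_0$, and the continuous part of $\kappa_{\check\theta}^{\rm sh}$ converges to the second term of $\kappa_A$.

It remains to compare the discrete part of $\kappa_{\check\theta}^{\rm sh}$ with the first term of $\kappa_A$. Both give each block a mass of order $(1+|y|)/K$. The two masses differ by $o_p(1)(1+|y|)/K$, except on long blocks and on blocks near a node of $A$. The exceptional blocks form a vanishing fraction of all blocks.

Thus $\tau_q\le C\|d(\lambda_0-\kappa_A)/d\Gamma\|+o_p(1)$, and the first term is as small as we wish. The lemma follows from (A.9). ∎

#### A.5.4 The selected candidate

Take $q=\hat q$, and write $\phi=\hat D_q^{-1}\phi_q$, $\tau=\tau_q$ and $\pi=\pi_q$. By (A.9) and Lemma A.5,
$$\|\phi\|+2\tau/\sigma+\pi\le\|\phi^*\|+o_p(1).\tag{A.10}$$
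Since $C_q\ge q$, Lemma A.2(b) gives
$$C_q|\hat D_q^{-1}|\sqrt m\,[\nu_q]=O_p(\pi).\tag{A.11}$$
With (A.8), this shows that $\hat D_q^{-1}D_q$ converges in probability to the identity.

We now prove an inequality opposite to (A.10). Fix $\xi\in\Xi_h$ and put $\dot W=\dot Q1$. Direct calculation gives
$$E[\phi_qS_\xi]=\int\Big\{W(I)\,\dot Q(I)\psi(\cdot,I)-\dot W(I)\,Q(I)\psi(\cdot,I)+\frac{N(I)\dot W(I)}{W(I)}\Big\}dG=-\langle\lambda_0,\dot Q\rangle.$$
Also, $D_qh=E[a\varepsilon\xi]=-\langle\kappa_{\theta_0},\dot Q\rangle$. Therefore
$$D_qh-E[\phi_qS_\xi]=\langle\lambda_0-\kappa_{\theta_0},\dot Q\rangle.$$

Replacing $\lambda_0$ by $\lambda$ and $\theta_0$ by $\check\theta$ on the right costs $O^*(m^{-1/3})$. The long blocks meet $O(m^{14/15})$ of the sets $\{\lfloor ms\rfloor=j\}$. So $|\langle\kappa^{\rm lg}_{\check\theta},\dot Q\rangle|\le CC_qm^{7/15}[\nu_q]$, which by (A.11) is negligible even after multiplication by $\hat D_q^{-1}$.

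In the remaining term, replace $\dot Q$ by its $\Gamma$-average $\dot Q_B$ on each block. As in (A.6), this costs $O^*(m^{-3/5})$. Hence
$$h-E[\phi S_\xi]=\sum_B\dot Q_B\hat D_q^{-1}\delta_B+o_p(1).$$
By (A.2), $K^{-1}\sum_B\|\dot Q_B\|^2\le2\sigma^{-2}\|S_\xi\|^2$.

For coordinate $j$, let $h$ be the $j$th column of $\tilde{\mathcal I}^{-1}$. Then $h_j=\|\phi_j^*\|^2$, and $S_\xi$ can be taken arbitrarily close to $\phi_j^*$. Sum over $j$ and apply Cauchy–Schwarz. Since $\|\phi\|$ and $\tau$ are $O_p(1)$, we obtain
$$\|\phi^*\|^2\le E[\phi'\phi^*]+\sqrt2\,\sigma^{-1}\tau\|\phi^*\|+o_p(1).\tag{A.12}$$
In particular, $\|\phi^*\|\le\|\phi\|+\sqrt2\,\tau/\sigma+o_p(1)$. Because $\sqrt2<2$, comparison with (A.10) forces $\tau\to0$ and $\pi\to0$ in probability. Then (A.10) and (A.12) give $\|\phi-\phi^*\|\to0$.

Finally, multiply (A.7) by $\hat D_q^{-1}$ and condition on folds 1–10. By (A.5), Theorem 2 and (A.11), the two terms that involve $\tilde Q$ are $O_p\{(\tau+\pi)m^{-1/2}\}$. The updated estimator therefore equals
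$$\theta_0+\mathbb P_m\phi+o_p(m^{-1/2})=\theta_0+\mathbb P_m\phi^*+o_p(m^{-1/2}).$$
Each fold serves once as fold 14, and $14m/n\to1$, so averaging gives the stated expansion. Consistency of $\hat\Sigma$ follows from $\|\hat D_q^{-1}\chi_q-\phi\|_m=o_p(1)$, the uniform law of large numbers over the qualifying candidates used in (A.9), and $\|\phi-\phi^*\|\to0$. ∎

### A.6 Proof of Theorem 5

We use the randomization device of Robins and Ritov (1997). Let $\mu_\gamma(z)=\mathrm{expit}\{\gamma(z-1/2)\}$, so that $\beta=0$. Under the reference law $P_0$, let $\gamma=1$, and let $X$, $Z$ and the visit be independent and uniform.

Let $\xi$ equal $-1/2$ on $(0,1/8]$, $1/2$ on $(1/8,1/4]$ and $0$ on $(1/4,1/2]$, and extend it symmetrically about $1/2$. Then $\int_0^1\mu_\gamma\xi=0$, and $c_\gamma=\int_0^{1/4}\mu_\gamma\xi>0$ for $\gamma>0$. Fix $\gamma\ne1$ so close to $1$ that
$$\epsilon(t)=c_\gamma^{-1}\int_0^t(\mu_1-\mu_\gamma)\,dz$$
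satisfies $|\epsilon|\le1/3$.

Give a label $\ell=\pm1$ and the visit $t\in[1/4,3/4]$ the joint density $1+\ell\epsilon(t)$. Given $\ell$, let $Z$ be independent of the visit with density $1+\ell\xi$, and let $Y$ have mean $\mu_\gamma(Z)$. Both conditional densities satisfy the stated bounds.

After averaging over $\ell$, the visit is uniform, and $Z$ has density $1+\epsilon(t)\xi$ given $t$. Hence
$$\Pr(Z\le t\mid t)=t,\qquad\Pr(Y=1\mid t)=\tfrac12,\qquad\Pr(Y=1,Z\le t\mid t)=\int_0^t\mu_1\,dz,$$
exactly as under $P_0$.

Now split the range of $X$ into $M$ equal intervals and give them independent labels, each with the marginal law of $\ell$. Every labelling defines a model in the class with slope $\gamma$. With probability at least $1-n^2/M$, the $n$ values of $X$ fall in distinct intervals. On that event, the mixture over labellings coincides with $P_0^n$. Letting $M\to\infty$ proves the theorem with $c=|\gamma-1|/2$. ∎
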